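# The statistical price of local purification

Claude

*Autonomous unpublished manuscript*

*Sample complexity of tensor-network models, from hidden Markov models to locally purified states*

## Abstract

At equal rank, locally purified states (LPS) contain both hidden Markov models and Born machines. We ask how much data this additional expressive power costs, and answer the question up to logarithmic factors. For $N$ variables with $d$ values, learning a hidden Markov model or Born machine of rank $r$ to total variation error $\epsilon$ takes $\tilde\Theta(Ndr^2/\epsilon^2)$ samples. For an LPS of purification dimension $\mu$, this number is multiplied by
$$\min\{\mu,\ r^2,\ N/\epsilon^2\}.$$
The third term is invisible to parameter counting. An unrestricted LPS has about $Ndr^4$ parameters, yet at large rank $\tilde\Theta(N^2dr^2/\epsilon^4)$ samples are necessary and sufficient. The reason is that any LPS can be compressed to a purification dimension that does not depend on its rank, and we show that this compression is nearly optimal. We also prove that unregularized maximum likelihood attains the optimal rate up to logarithms, and derive consequences for random tensors and hidden quantum Markov models.

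## 1 Introduction

Choosing a probabilistic model means balancing the distributions it can represent against the data needed to fit it. For models built from tensor trains, or matrix product states (MPS), the first side of this balance was analyzed by Glasser, Sweke, Pancotti, Eisert and Cirac [1]. They introduced locally purified states as probabilistic models, proved that these never need a larger rank than hidden Markov models (HMM) or Born machines (BM), and recommended them on that basis.

An LPS has a second size parameter, its purification dimension $\mu$. The theorems of ref. [1] leave it unrestricted, while the experiments set it to 2. The difference appears to be large, since the number of parameters per variable grows from about $dr^2$ to about $dr^4$. This raises the question studied here: **how many samples does the purification index cost?**

Existing tools suggest that each parameter must be paid for. Pseudo-dimension bounds for tensor networks [2], prediction bounds for HMM [3] and tomography bounds for matrix product operators [4] all scale with the number of parameters. Spectral methods [5] work with a linear realization, whose dimension can be $r^2$, and also depend on its conditioning. The best general bound we know of for LPS is the one given by parameter counting, $\tilde O(Ndr^4/\epsilon^2)$.

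We show that the cost has two regimes:

- **For $r^2\le N/\epsilon^2$**, parameter counting is correct, and unrestricted LPS are about $r^2$ times more expensive than HMM or BM.
- **For $r^2\ge N/\epsilon^2$**, the overhead saturates at $N/\epsilon^2$. LPS then have the same dependence on the rank as HMM, but a quadratic dependence on the number of variables and a quartic dependence on $1/\epsilon$.

Section 2 defines the models, and Section 3 relates the problem to work on a single density matrix. Section 4 states the main results. Section 5 treats maximum likelihood, and Section 6 gives two applications. All proofs are in the supplementary material.

## 2 Tensor-network models and sample complexity

Let $X=(X_1,\dots,X_N)\in\{1,\dots,d\}^N$, with $N,d,r\ge2$. Each model defines a non-negative tensor $T$ and a distribution $T/Z_T$, where $Z_T=\sum_XT_X$. The matrices below are $r\times r$, except that the first is a row and the last is a column.

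1. **MPS$_{\mathbb F}$**, for $\mathbb F\in\{\mathbb R_{\ge0},\mathbb R\}$:
$$T_X=A_{1,X_1}\cdots A_{N,X_N}.$$
Non-negative MPS are HMM with site-dependent transitions that emit symbols. Complex MPS give the same distributions as real ones [1].

2. **LPS$_{\mathbb F}$** of purification dimension $\mu$, for $\mathbb F\in\{\mathbb R,\mathbb C\}$:
$$T_X=\sum_{\beta_1,\dots,\beta_N=1}^{\mu}\left|A^{\beta_1}_{1,X_1}\cdots A^{\beta_N}_{N,X_N}\right|^2.$$
We denote this set of distributions by $\mathcal L_{\mathbb F}(r,\mu)$.

3. **BM$_{\mathbb F}$** is the case $\mu=1$.

An LPS depends on its tensors only through the positive semidefinite matrices
$$M_{i,x}=\sum_\beta \mathrm{vec}(A_{i,x}^\beta)\,\mathrm{vec}(A_{i,x}^\beta)^\dagger .$$
These have size at most $r^2$, so $\mathcal L_{\mathbb F}(r,\infty)=\mathcal L_{\mathbb F}(r,r^2)$.

We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$, $H^2(P,Q)=\|\sqrt P-\sqrt Q\|_2^2$, and $D(P\|Q)$ for the Kullback–Leibler divergence in nats. Recall that $\mathrm{TV}^2\le H^2\le D$.

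The **sample complexity** $m^*(\mathcal C,\epsilon)$ is the least $m$ for which some estimator, given $m$ independent samples from any $P\in\mathcal C$, returns $\hat P$ with $\mathrm{TV}(\hat P,P)\le\epsilon$ with probability at least $9/10$. The estimate need not belong to $\mathcal C$, and running time is not restricted. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Relationship to density-matrix estimation and channel compression

When all sites but one are known, learning an LPS resembles estimating a density matrix from a fixed measurement. Slow rates that do not depend on the rank of that matrix are known, both for minimax estimation [6] and for online prediction with logarithmic loss [7]. For one positive semidefinite matrix, Barvinok [8] also showed that Gaussian rounding to small rank loses little in relative entropy. Our upper bound applies his rounding idea at every site, which handles the non-convex problem in which all tensors are unknown. The averaging step in our lower bound is a discrete version of the Gill–Massar inequality [9].

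Truncation of the purification index is also routine in the simulation of open quantum systems [10, 11]. There the error is bounded by a discarded weight, which need not be small. Worst-case compression of a quantum channel requires a number of Kraus operators at least linear in its dimension [12]. We only need to preserve a classical distribution, and this allows a bound that is independent of $r$.

## 4 Sample complexity of tensor-network representations

Define the effective purification dimension and a logarithmic factor by
$$\mu_\epsilon=\min\{\mu,\ r^2,\ N/\epsilon^2\},\qquad \lambda=1+\frac{\log r}{\log d}.$$

**Proposition 1.** *There is an absolute constant $\epsilon_0>0$ such that, for $N\ge33\lambda$, $0<\epsilon\le\epsilon_0$, $1\le\mu\le\infty$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$,*
$$\frac{c}{\lambda^2}\cdot\frac{Ndr^2\mu_\epsilon}{\epsilon^2}\ \le\ m^*\big(\mathcal L_{\mathbb F}(r,\mu),\epsilon\big)\ \le\ C\log N\cdot\frac{Ndr^2\mu_\epsilon}{\epsilon^2}.$$
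*The same bounds hold with $\mu_\epsilon=1$ for MPS$_{\mathbb R_{\ge0}}$ and MPS$_{\mathbb R}$ of rank $r$.*

Some condition of the form $N\gtrsim\lambda$ is needed, because any distribution can be learned from $O(d^N/\epsilon^2)$ samples. Table 1 summarizes the result.

**Table 1: Results of Proposition 1, up to logarithmic factors.**

| Representation | Parameters | Samples |
|---|---|---|
| MPS$_{\mathbb R_{\ge0}}$, MPS$_{\mathbb R}$ | $Ndr^2$ | $Ndr^2/\epsilon^2$ |
| BM$_{\mathbb R/\mathbb C}$ | $Ndr^2$ | $Ndr^2/\epsilon^2$ |
| LPS, $\mu\le\min\{r^2,N/\epsilon^2\}$ | $Ndr^2\mu$ | $Ndr^2\mu/\epsilon^2$ |
| Unrestricted LPS, $r^2\le N/\epsilon^2$ | $Ndr^4$ | $Ndr^4/\epsilon^2$ |
| Unrestricted LPS, $r^2\ge N/\epsilon^2$ | $Ndr^4$ | $N^2dr^2/\epsilon^4$ |

In terms of the number of samples $m$, the optimal error for unrestricted LPS decays as $m^{-1/4}$ until $m\approx dr^6$. Only then does the usual $m^{-1/2}$ decay begin.

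The saturation in the last row comes from the following compression result. Let $\psi$ be the digamma function.

**Proposition 2.** *Let $P\in\mathcal L_{\mathbb F}(r,\infty)$, and let $R$ be any distribution whose support lies in that of $P$. For each integer $\kappa\ge1$ there is $Q\in\mathcal L_{\mathbb F}(r,\kappa)$ with*
$$\mathbb E_{X\sim R}\log\frac{P_X}{Q_X}\ \le\ N\big(\log\nu-\psi(\nu)\big)\ \le\ \frac N\nu,$$
*where $\nu=\kappa$ for $\mathbb F=\mathbb C$ and $\nu=\kappa/2$ for $\mathbb F=\mathbb R$.*

Taking $R=P$ shows that purification dimension $O(N/\epsilon^2)$ always suffices for error $\epsilon$, at unchanged rank. Taking $R$ to be an empirical distribution compares training losses. For example, on any data set, restricting complex LPS to $\mu=2$ increases the optimal negative log-likelihood by at most $0.271$ nats per variable.

This compression cannot be substantially improved, even by exchanging purification dimension for rank.

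**Proposition 3.** *Under the hypotheses of Proposition 1, suppose that every member of $\mathcal L_{\mathbb R}(r,\infty)$ is within total variation distance $\epsilon/60$ of $\mathcal L_{\mathbb C}(r',\kappa)$. Then*
$$\kappa\,r'^2\ \ge\ \frac{c\,r^2\min\{r^2,N/\epsilon^2\}}{\lambda^2\log N}.$$
*The same holds with $\kappa=1$ for approximation by MPS$_{\mathbb R}$ of rank $r'$.*

Letting $\epsilon\to0$ with $r'=r$ shows that exact representation can require $\mu=\tilde\Omega(r^2)$, even for binary variables. The restriction $\mu\le rd^2$ mentioned in ref. [1] should therefore be replaced by $\mu\le r^2$.

For two variables, the smallest rank of an unrestricted LPS is the positive semidefinite rank of the matrix $P$. Here the bounds match up to constants.

**Proposition 4.** *For $N=2$, $d\ge(2r)^8$ and $0<\epsilon\le\epsilon_0$,*
$$m^*\big(\mathcal L_{\mathbb F}(r,\mu),\epsilon\big)=\Theta\!\left(\frac{dr}{\epsilon^2}\min\{\mu,\ r,\ \epsilon^{-2}\}\right).$$

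The two sides of these results reflect the same effect. A sum of $\kappa$ generic squares has relative fluctuations of order $1/\sqrt\kappa$, and over $N$ sites these accumulate to $\sqrt{N/\kappa}$. For the upper bound, we replace each purification index by $\kappa$ random linear combinations, and the fluctuations are the error. For the lower bound, the fluctuations are the signal. They store about $dr^2\kappa$ bits in each block of $O(\lambda)$ variables. As long as $\sqrt{N/\kappa}$ is sufficiently large compared with $\epsilon$, an accurate estimator must recover most of these bits.

The upper bound does not use the geometry of the chain. For an LPS on any graph of maximum degree $\Delta$, the same proof gives $O(N^2dr^\Delta\epsilon^{-4}\log N)$ samples, although there are up to $Ndr^{2\Delta}$ parameters.

## 5 Learning by maximum likelihood

The estimator behind Proposition 1 restricts $\mu$ explicitly. Models are more commonly trained by maximum likelihood, and one might expect this to overfit when all $Ndr^4$ parameters are free. In fact no restriction is needed. For $m$ samples, set
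$$\xi=\frac{dr^2\log(drm)}{m},\qquad \Lambda_m=N\min\{\mu\xi,\ r^2\xi,\ \sqrt\xi\}.$$

**Proposition 5.** *Let $\xi\le1$, and draw $m$ samples from $P\in\mathcal L_{\mathbb F}(r,\mu)$. With probability at least $1-\zeta$, the following holds for all $t\ge0$. Every $\hat P\in\mathcal L_{\mathbb F}(r,\mu)$ whose average negative log-likelihood on the samples exceeds that of $P$ by at most $t$ satisfies*
$$H^2(\hat P,P)\le C\left(\Lambda_m+t+\frac{\log(1/\zeta)}m\right).$$

A global maximizer of the likelihood therefore attains the BM and LPS rows of Table 1 up to logarithms. So does any optimizer that fits the training data as well as the true distribution does.

## 6 Applications

### 6.1 Random tensors

The first experiment in ref. [1] factorizes tensors with independent uniform entries. A single site of an unrestricted LPS has as many parameters as the whole tensor once $r\approx d^{(N-1)/4}$, which suggests a quadratic saving in rank. This saving does not occur.

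**Proposition 6.** *Let $P$ be obtained by normalizing a tensor with independent entries uniform in $[0,1]$, and let $U$ be the uniform distribution. Put $m=d^N$ and assume $\xi\le1$. With probability at least $1-\zeta-e^{-m/8}$, every $Q\in\mathcal L_{\mathbb C}(r,\mu)$ satisfies*
$$D(P\|Q)\ge D(P\|U)-C\Lambda_m-\frac{4\log(1/\zeta)}{m}.$$

Improving on the uniform distribution by a constant thus requires $r\gtrsim d^{(N-1)/2}/(N^{3/2}\sqrt{\log d})$. For odd $N$, rank $d^{(N-1)/2}$ already represents every distribution in every model.

### 6.2 A single long sequence

The time-homogeneous counterparts of LPS are hidden quantum Markov models [13]. Such a model of dimension $r$ consists of completely positive maps $\Phi_1,\dots,\Phi_d$ on $r\times r$ matrices, whose sum preserves the trace, and a density matrix $\omega$. It assigns probability $\mathrm{tr}\,\Phi_{x_L}\cdots\Phi_{x_1}(\omega)$ to a string $x$.

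**Proposition 7.** *Let $0<\delta<1$ and $L\ge Cdr^2\delta^{-3}\log^2(dr/\delta)$. There is a distribution $S$ on strings of length $L$ such that $P_x\le e^{\delta L}S_x$ for every string $x$ and every hidden quantum Markov model $P$ of dimension $r$.*

On every such string, the conditional probabilities of $S$ predict within $\delta$ nats per symbol of the best quantum model chosen in hindsight. The required length is again nearly quadratic in $r$.

## 7 Conclusion

Local purification multiplies the sample complexity of a tensor-train model by $\min\{\mu,r^2,N/\epsilon^2\}$, up to logarithms. This qualifies the recommendation to prefer LPS. With small $\mu$ they cost about as much data as HMM and Born machines. With unrestricted $\mu$ they cost more, but at large rank far less than their number of parameters suggests.

We have not closed the gap of $\lambda^2\log N$ in Proposition 1, and we do not claim that the power of $\delta$ in Proposition 7 is optimal. All guarantees are statistical, and it remains open for which subclasses they can be attained in polynomial time.

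---

# Supplementary material

Unless stated otherwise, the normalization of a tensor network is absorbed into its first tensor.

## S1 Compression and upper bounds

**Proof of Proposition 2.** Write $P_X=\|v_X\|^2$, where $v_X\in(\mathbb F^\mu)^{\otimes N}$ has entries $A^{\beta_1}_{1,X_1}\cdots A^{\beta_N}_{N,X_N}$. Let $G_1,\dots,G_N$ be independent $\kappa\times\mu$ matrices with independent centered Gaussian entries of variance $1/\kappa$, circularly symmetric if $\mathbb F=\mathbb C$. The tensors $\sum_\beta(G_i)_{\gamma\beta}A^\beta_{i,x}$ define an unnormalized LPS of rank $r$ and purification dimension $\kappa$, namely
$$T_X=\|(G_1\otimes\dots\otimes G_N)v_X\|^2.$$
Since $\mathbb E\,G_i^\dagger G_i=I$, we have $\mathbb E Z_T=1$, and hence $\mathbb E\log Z_T\le0$.

Consider a unit vector with Schmidt decomposition $w=\sum_k\sqrt{p_k}\,e_k\otimes f_k$ between site $i$ and the other sites. Then
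$$\|(G_i\otimes I)w\|^2=\sum_kp_k\|G_ie_k\|^2.$$
Each $\|G_ie_k\|^2$ is Gamma distributed with shape $\nu$ and mean 1. Concavity of the logarithm gives
$$\mathbb E\log\|(G_i\otimes I)w\|^2\ge\psi(\nu)-\log\nu.$$
Apply this to $G_1,\dots,G_N$ in turn, conditioning each time on the earlier matrices. For every $X$ with $P_X>0$ we obtain
$$\mathbb E\log (T_X/Z_T)\ge\log P_X-N(\log\nu-\psi(\nu)).$$
Average over $X\sim R$, and choose matrices for which the average is at least its expectation. The last inequality of the proposition is the standard bound $\log\nu-\psi(\nu)\le1/\nu$. ∎

**Lemma 1.** *Let $\mathcal C'$ be a set of distributions whose entries are polynomials of degree at most $2N$ in $p$ real parameters. If every member of $\mathcal C$ is within total variation distance $\epsilon/60$ of $\mathcal C'$, then $m^*(\mathcal C,\epsilon)\le Cp\,\epsilon^{-2}\log N$.*

*Proof.* Let $V\geq 1$ bound the VC dimension of the sets $\{X:Q_X>Q'_X\}$, for $Q,Q'\in\mathcal C'$. For every $P$, Yatracos' minimum distance estimator satisfies [14, Chs. 3, 4 and 6]
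$$\mathbb E\,\mathrm{TV}(\hat P,P)\le3\inf_{Q\in\mathcal C'}\mathrm{TV}(Q,P)+C\sqrt{V/m}.$$
By Warren's theorem, in the form given in ref. [15], $k\ge p'$ polynomials of degree at most $g$ in $p'$ real variables have at most $(8egk/p')^{p'}$ sign patterns. With $p'=2p$ and $g=2N$, this allows $V\le Cp\log N$. For the stated number of samples the expected error is at most $\epsilon/10$, and Markov's inequality concludes the proof. ∎

**Upper bounds in Propositions 1 and 4.** Set $\kappa=\min\{\mu,r^2,\lceil3600N/\epsilon^2\rceil\}$ and $\mathcal C'=\mathcal L_{\mathbb F}(r,\kappa)$. If $\kappa=\min\{\mu,r^2\}$, there is no approximation error. Otherwise, Proposition 2 with $R=P$ and Pinsker's inequality give an error of at most $\sqrt{N/\kappa}\le\epsilon/60$. Lemma 1 applies with $p\le2Ndr^2\kappa$.

For MPS, apply Lemma 1 directly with $p\le Ndr^2$. For $N=2$, the matrices $M_{i,x}$ have size $r$, so we may replace $r^2$ by $r$ in both $\kappa$ and $p$. ∎

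## S2 Lower bounds

### S2.1 A family of real LPS

Let $q$ be the largest power of two with $q\le d$. We use only $q$ symbols, and view each as a string of $\log_2q$ bits. Put $s=\lfloor r/2\rfloor$ and $k_0=\lceil\log_2(2s)\rceil$.

Choose distinct elements $z_1,\dots,z_{2s}$ of the field with $2^{k_0}$ elements, and view $c_\alpha=(1,z_\alpha,\dots,z_\alpha^7)$ as a binary vector of length $8k_0$. By the Vandermonde determinant, any eight or fewer of these vectors are linearly independent. Pad them with zeros to fill $\ell=\lceil 8k_0/\log_2q\rceil\le16\lambda$ symbols. For a string $a$ of $\ell$ symbols, define
$$u_\alpha(a)=(-1)^{\langle c_\alpha,a\rangle},\qquad \alpha=1,\dots,2s.$$
For uniform $a$, these signs are unbiased and 8-wise independent. Moreover, the row vector $u(a)$ is the all-ones row multiplied by $\ell$ diagonal matrices, each depending on one symbol of $a$.

A *block* consists of $2\ell+1$ variables $(a,(y,\sigma),b)$. Here $a$ and $b$ have $\ell$ symbols each, and the middle symbol is split into $y\in\{1,\dots,q/2\}$ and $\sigma=\pm1$. Write $w_{(\alpha,\alpha')}=u_\alpha(a)u_{\alpha'}(b)$, and fix
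$$K\subseteq\{1,\dots,s\}^2\ \text{ with }|K|=\kappa,\qquad J=\{s+1,\dots,2s\}^2.$$
For $0<\tau\le1$ and signs $\theta=(\theta_{ykj})$ with $k\in K$ and $j\in J$, set
$$\phi_k=w_k+\frac{\sigma\tau}{\sqrt{|J|}}\sum_{j\in J}\theta_{ykj}w_j,\qquad f_\theta=\frac1{\kappa(1+\tau^2)}\sum_{k\in K}\phi_k^2 .$$

The functions $w$ are orthonormal, so $f_\theta$ is a density with respect to the uniform measure on the block. Each $\phi_k$ has the form $u(a)B^k_{y,\sigma}u(b)^{\mathsf T}$ for a real $2s\times2s$ matrix $B^k_{y,\sigma}$. The block distribution is therefore a real LPS of rank at most $r$, with $k$ as the purification index of its middle site.

Concatenate $n=\lfloor N/(2\ell+1)\rfloor\ge N/(66\lambda)$ independent blocks, each with its own signs, and set the remaining variables to a constant. This gives distributions $P_\theta\in\mathcal L_{\mathbb R}(r,\kappa)$, where $\theta$ now collects the signs of all blocks.

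### S2.2 Distances within the family

The first lemma shows that a sample carries little information about a typical sign. Write $\theta^e$ for $\theta$ with coordinate $e$ flipped.

**Lemma 2.** *For independent and uniformly random $\theta$ and $e$,*
$$\mathbb E\,H^2(P_\theta,P_{\theta^e})\le h:=\frac{32\tau^2}{q|J|\kappa^2}.$$

*Proof.* Only the block containing $e=(y,k,j)$ matters. Let primes denote quantities for $\theta^e$. The densities $f$ and $f'$ can differ only when the middle symbol has this value of $y$, an event of uniform measure $2/q$. On this event only $\phi_k$ changes, and $|\phi_k-\phi_k'|=2\tau/\sqrt{|J|}$. Thus
$$(f-f')^2\le\frac{8\tau^2(\phi_k^2+\phi_k'^2)}{|J|\kappa^2(1+\tau^2)^2}.$$
Put $\pi_k=\phi_k^2/\sum_{k'}\phi_{k'}^2$, with $0/0=0$. Since $\phi_k^2=\kappa(1+\tau^2)\pi_kf$,
$$\big(\sqrt f-\sqrt{f'}\big)^2\le\frac{(f-f')^2}{f+f'}\le\frac{8\tau^2}{|J|\kappa}(\pi_k+\pi_k').$$
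Both $\theta$ and $\theta^e$ are uniform, and $\sum_k\pi_k\le1$ pointwise. The average of $\pi_k+\pi_k'$ over $\theta$ and $k$ is therefore at most $2/\kappa$. Multiplying by $2/q$ proves the claim. ∎

In contrast, changing many signs has a visible effect.

**Lemma 3.** *If $\theta$ and $\theta'$ differ in a fraction $\delta$ of the coordinates of a block, the two block distributions are at total variation distance at least $\tau\delta/(81\sqrt\kappa)$.*

*Proof.* The part of $f_\theta-f_{\theta'}$ that is odd in $\sigma$ equals $\sigma g$, where
$$g=\frac{2\tau}{\kappa\sqrt{|J|}(1+\tau^2)}\sum_{k,j}(\theta_{ykj}-\theta'_{ykj})\,w_kw_j.$$
Averaging over $\sigma$ shows that $\mathbb E|f_\theta-f_{\theta'}|\ge\mathbb E|g|$.

Fix $y$, and let $\delta_y$ be the fraction of pairs $(k,j)$ at which the signs differ. The products $w_kw_j$ are distinct multilinear monomials, of degree two in $u(a)$ and degree two in $u(b)$. By 8-wise independence, the second and fourth moments of $g$ are the same as for fully independent signs. In particular,
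$$\|g\|_2=\frac{4\tau\sqrt{\delta_y}}{(1+\tau^2)\sqrt\kappa}\ge\frac{2\tau\delta_y}{\sqrt\kappa}.$$
Bonami's lemma [16, Ch. 9] states that $\mathbb Eg^4\le9^{\deg g}(\mathbb Eg^2)^2$ for polynomials in independent signs. Together with Hölder's inequality, this gives
$$\mathbb E|g|\ge\frac{(\mathbb Eg^2)^{3/2}}{(\mathbb Eg^4)^{1/2}}\ge\frac{\|g\|_2}{81}.$$
Average over $y$ and divide by two. ∎

To combine blocks we use a special case of the tensorization inequality of ref. [17], whose proof we include.

**Lemma 4.** *If $\mathrm{TV}(P_i,Q_i)\ge t>0$ for $k$ indices $i$, then $\mathrm{TV}(\bigotimes_iP_i,\bigotimes_iQ_i)\ge c\min\{1,t\sqrt k\}$.*

*Proof.* For each such index, choose an event $E$ with probabilities $p$ and $p'$ under $P_i$ and $Q_i$, where $p-p'\ge t$. Given an observation, output a random sign with mean
$$\frac t{p-p'}\Big(\mathbf 1_E-\frac{p+p'}2\Big)\in[-1,1].$$
These signs are independent, with mean $t/2$ under one product distribution and $-t/2$ under the other.

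Discard one sign if necessary so that $k$ is odd. Let $M(z)$ be the expected majority of $k$ independent signs of mean $z$. The total variation distance is at least $M(t/2)$. The function $M$ is increasing, $M(0)=0$, and for $0\le z\le1/(2\sqrt k)$,
$$M'(z)=k\binom{k-1}{(k-1)/2}\Big(\frac{1-z^2}4\Big)^{(k-1)/2}\ge c\sqrt k.$$
Integrating proves the claim. ∎

Suppose that $\theta$ and $\theta'$ differ in at least a quarter of all coordinates. Then at least $n/8$ blocks have $\delta\ge1/8$. Lemmas 3 and 4 give an absolute constant $c_1>0$ such that
$$\mathrm{TV}(P_\theta,P_{\theta'})\ge c_1\min\{1,\tau\sqrt{n/\kappa}\}.\tag{S1}$$

### S2.3 From distances to sample complexity

**Lower bound in Proposition 1.** Let $\epsilon_0=c_1/3$ and $B=\epsilon_0^{-2}$. Choose
$$\kappa=\min\Big\{\mu,\ |J|,\ \Big\lfloor\frac n{B\epsilon^2}\Big\rfloor\Big\}\ge1,\qquad\tau^2=\frac{B\epsilon^2\kappa}n\le1.$$
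The right-hand side of (S1) then equals $3\epsilon$.

Given an $\epsilon$-accurate estimator using $m$ samples, let $P_{\hat\theta}$ be a member of the family closest to its output. With probability at least $9/10$ we have $\mathrm{TV}(P_{\hat\theta},P_\theta)\le2\epsilon$. By (S1), fewer than a quarter of the signs are then wrong. The expected fraction of wrong signs is thus at most $0.35$.

We now use Assouad's argument. Take $\theta$ and $e$ uniform, and pair $\theta$ with $\theta^e$. This gives
$$\Pr(\hat\theta_e\ne\theta_e)\ge\tfrac12\Big(1-\mathbb E\,\mathrm{TV}\big(P_\theta^{\otimes m},P_{\theta^e}^{\otimes m}\big)\Big)\ge\tfrac12\big(1-\sqrt{mh}\big).$$
The second step uses $\mathrm{TV}\le H$, subadditivity of $H^2$ over products, Jensen's inequality and Lemma 2. Hence $mh\ge0.09$, that is,
$$m\ge\frac{c\,nq|J|\kappa}{\epsilon^2}.\tag{S2}$$
Finally, $q>d/2$, $|J|\ge r^2/9$, $n\ge N/(66\lambda)$ and $\kappa\ge c\mu_\epsilon/\lambda$. This proves the bound for real LPS and BM, and hence for complex ones.

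For MPS$_{\mathbb R_{\ge0}}$, let $s'$ be the largest power of two with $s'\le r$. Let $\alpha$ and $\alpha'$ be the first $\log_2s'$ bits of $a$ and $b$, and use the block density
$$f_\theta=1+\sigma\tau\theta_{y\alpha\alpha'}.$$
This is a non-negative MPS of rank $s'$, with diagonal zero-one matrices selecting $\alpha$ and $\alpha'$. Flipping one sign gives $H^2\le4\tau^2/(qs'^2)$, and changing a fraction $\delta$ of the signs gives total variation distance $\tau\delta$. The conclusions of Lemmas 2 and 3 thus hold with $\kappa=1$ and $s'^2$ in place of $|J|$, and (S2) follows. The bound for MPS$_{\mathbb R}$ follows by inclusion. ∎

**Lower bound in Proposition 4.** Since $d\ge(2r)^8\ge2^{8k_0}$, the string $a$ fits into one symbol. Use a single block $(a,(y,\sigma))$, with $w_\alpha=u_\alpha(a)$, $K\subseteq\{1,\dots,s\}$ and $J=\{s+1,\dots,2s\}$. The monomials $w_kw_j$ are still distinct and now have degree two, so the proofs of Lemmas 2 and 3 apply unchanged. Equation (S2) with $n=1$ and $|J|=s$ is the claim. ∎

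**Proof of Proposition 3.** Under the assumption, Lemma 1 gives
$$m^*(\mathcal L_{\mathbb R}(r,\infty),\epsilon)\le CNdr'^2\kappa\,\epsilon^{-2}\log N.$$
Compare this with the lower bound in Proposition 1. ∎

## S3 Likelihood bounds

We first discretize LPS of bounded purification dimension, with multiplicative control of every probability.

**Lemma 5.** *For $0<\eta\le1$ there is a finite set $\mathcal F$ of strictly positive distributions, with $\log|\mathcal F|\le CNdr^2\kappa\log(dr/\eta)$, such that each $Q\in\mathcal L_{\mathbb C}(r,\kappa)$ satisfies $Q\le e^{3N\eta}F$ entrywise for some $F\in\mathcal F$.*

*Proof.* Put the purification of $Q$ in right-canonical form [18]. The bond dimensions are then $r_i\le r$, and $\sum_{x,\beta}A_{i,x}^\beta A_{i,x}^{\beta\dagger}=I$. With $\Phi_{i,x}(\rho)=\sum_\beta A_{i,x}^{\beta\dagger}\rho A_{i,x}^\beta$, we have
$$Q_X=\Phi_{N,X_N}\circ\dots\circ\Phi_{1,X_1}(1).$$

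The block row $(A_{i,x}^\beta)_{x,\beta}$ is a co-isometry in a space of real dimension at most $2dr^2\kappa$. By the volume bound, these co-isometries contain a net of radius $\eta/\sqrt{dr}$ in operator norm, with at most $(3\sqrt{dr}/\eta)^{2dr^2\kappa}$ elements. Write $A=\tilde A+E$ with $\tilde A$ a nearest net point.

For $\rho\succeq0$ and each pair $(x,\beta)$,
$$A^\dagger\rho A\preceq(1+\eta)\tilde A^\dagger\rho\tilde A+(1+1/\eta)E^\dagger\rho E.$$
The matrix $\sum_\beta E^\dagger\rho E$ is positive semidefinite with trace at most $\eta^2\,\mathrm{tr}\rho/(dr)$. Therefore
$$\Phi_{i,x}(\rho)\preceq\tilde\Phi_{i,x}(\rho):=(1+\eta)\sum_\beta\tilde A_{i,x}^{\beta\dagger}\rho\tilde A_{i,x}^\beta+\frac{2\eta}{dr}\mathrm{tr}(\rho)\,I.$$

The maps $\tilde\Phi_{i,x}$ preserve the semidefinite order, and $\sum_x\mathrm{tr}\,\tilde\Phi_{i,x}(\rho)\le(1+3\eta)\mathrm{tr}\rho$. Their composition is thus a strictly positive tensor that dominates $Q$ and has total mass at most $e^{3N\eta}$. Let $F$ be its normalization. Counting the net points at each site, and the at most $r^N$ choices of bond dimensions, bounds $|\mathcal F|$. ∎

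Combining this with the compression result gives the tool used in the remaining proofs.

**Lemma 6.** *Let $\xi\le1$. There is a finite set $\mathcal F$ of strictly positive distributions, with $\log|\mathcal F|\le Cm\Lambda_m$, that has the following property. For every $Q\in\mathcal L_{\mathbb C}(r,\mu)$ and every $R$ whose support lies in that of $Q$, some $F\in\mathcal F$ satisfies $\mathbb E_R\log(Q/F)\le4\Lambda_m$.*

*Proof.* Use Lemma 5 with $\eta=1/m$ and $\kappa=\min\{\mu,r^2,\lceil\xi^{-1/2}\rceil\}$. Then $\log|\mathcal F|\le CmN\kappa\xi\le2Cm\Lambda_m$, and the discretization costs $3N/m\le3\Lambda_m$. If $\kappa<\min\{\mu,r^2\}$, first apply Proposition 2. In this case it costs at most $N/\kappa\le N\sqrt\xi=\Lambda_m$. ∎

**Proof of Proposition 5.** Let $X^1,\dots,X^m$ be the samples and $\hat R$ their empirical distribution. For each $F$ in the set of Lemma 6,
$$\mathbb E\prod_{j}\sqrt{F_{X^j}/P_{X^j}}=\big(1-\tfrac12H^2(P,F)\big)^m\le e^{-mH^2(P,F)/2}.$$
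By Markov's inequality and a union bound, with probability at least $1-\zeta$ all $F\in\mathcal F$ satisfy
$$\mathbb E_{\hat R}\log(P/F)\ge H^2(P,F)-\tfrac2m\log(|\mathcal F|/\zeta).$$

Now take $\hat P$ as in the statement. It is positive on the samples, so Lemma 6 applies with $Q=\hat P$ and $R=(\hat R+\hat P)/2$. It yields $F\in\mathcal F$ with
$$8\Lambda_m\ge\mathbb E_{\hat R}\log(\hat P/F)+D(\hat P\|F)\ge-t+H^2(P,F)-\tfrac2m\log(|\mathcal F|/\zeta)+H^2(\hat P,F).$$
The claim follows from $H^2(\hat P,P)\le2H^2(P,F)+2H^2(\hat P,F)$. ∎

**Proof of Proposition 6.** Let $W_X$ be the unnormalized entries of $P$. For $F$ in the set of Lemma 6, put $f_X=F_X/U_X$. Convexity gives $f_X^{W_X}\le1+W_X(f_X-1)$, so
$$\mathbb E\prod_Xf_X^{W_X}\le\exp\Big(\tfrac12\sum_X(f_X-1)\Big)=1.$$
With probability at least $1-\zeta$, all $F\in\mathcal F$ therefore satisfy $\sum_XW_X\log f_X\le\log(|\mathcal F|/\zeta)$. By Hoeffding's inequality, $\sum_XW_X\ge m/4$ except with probability $e^{-m/8}$.

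Assume both events, and take $Q$ with $D(P\|Q)$ finite. Lemma 6 with $R=P$ gives an $F$ such that
$$D(P\|U)-D(P\|Q)=\mathbb E_P\log(Q/F)+\mathbb E_P\log(F/U)\le4\Lambda_m+\tfrac4m\log(|\mathcal F|/\zeta).$$
The bound on $|\mathcal F|$ completes the proof. ∎

**Proof of Proposition 7.** Set $N=\lceil4\delta^{-1}\log r\rceil$ and $m=\lceil L/N\rceil$, so that $mN\le2L$. It suffices to prove the bound $P\le e^{\delta L}S$ for strings of length $mN$, since marginalization preserves it.

Given a model, let $Q$ be its distribution on $N$ symbols when started from $I/r$. Absorbing the initial state and the final trace into the boundary purification indices shows that $Q\in\mathcal L_{\mathbb C}(r,\infty)$.

Cut the string into blocks $X^1,\dots,X^m$. Using $\rho\preceq\mathrm{tr}(\rho)I$ at the start of each block gives
$$P_{X^1\cdots X^m}\le r^m\prod_jQ_{X^j}.$$
Let $\mathcal F$ be the set of Lemma 6 for $\mu=\infty$, and let $S$ be the uniform mixture of $F^{\otimes m}$ over $F\in\mathcal F$. If the product above is non-zero, apply Lemma 6 to the empirical distribution of the blocks. This yields
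$$\prod_jQ_{X^j}\le e^{4m\Lambda_m}|\mathcal F|\,S_{X^1\cdots X^m}\le e^{CmN\sqrt\xi}\,S_{X^1\cdots X^m}.$$
By the choice of $N$ we have $m\log r\le\delta L/2$. The assumption on $L$ makes $m$ at least a sufficiently large constant times $dr^2\delta^{-2}\log(dr/\delta)$. Hence $\xi\le1$ and $CmN\sqrt\xi\le\delta L/2$, which proves the claim. ∎
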